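# Randomized Global Solution of Separable Double-Sided QCQP With a Fixed Number of Coupling Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—Huang and Palomar gave randomized algorithms for globally optimal solutions of quadratically constrained quadratic programs (QCQPs) with up to three complex or two real double-sided constraints, including separable ones. We treat separable QCQPs with any fixed number of double-sided coupling constraints and arbitrarily many blocks, each having two (complex case) or one (real case) double-sided constraints of its own. The semidefinite programming (SDP) relaxation need not be tight. Given a feasible instance with rational data and a norm bound, our algorithm returns, with probability at least $1-\epsilon$, a point that meets the individual constraints exactly, meets the others within $\epsilon$, and exceeds the global minimum by at most $\epsilon$. Its running time is polynomial in the input length and $\log(1/\epsilon)$. One more individual constraint per block makes this task NP-hard. For a single block with four complex or three real constraints, we also prove an exact eigenvalue formula for the optimal value, assuming a complementary SDP pair and a positive definite Lagrangian Hessian at some multiplier.**

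***Index Terms*—Separable QCQP, global optimization, randomized algorithm, per-antenna power constraints, constant-modulus beamforming.**

## I. Introduction

Many beamforming and waveform designs are nonconvex QCQPs. A common approach is to solve the SDP relaxation and convert its solution to rank one, by matrix decomposition [2], [3] or rank reduction [4], [5]. Huang and Palomar [1] showed that randomization performs this conversion without loss for three complex or two real double-sided constraints. They extended the result to separable problems with three coupling constraints and a semidefinite null constraint on each block.

Beyond that range, three kinds of results are available.

- *Conditions for tightness.* For four complex or three real constraints, sufficient conditions [6] and a necessary and sufficient test [7] are known. Separable problems are studied in [5], [8]. These results do not solve instances with a relaxation gap.
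- *A fixed total number of constraints.* Barvinok [9], Grigoriev and Pasechnik [10], and Bienstock [11] gave polynomial-time feasibility and optimization algorithms; see [12] for two constraints. The exponent grows with the number of constraints, so one constraint per block already makes these bounds exponential.
- *Approximation.* Shapley–Folkman arguments [13], [14] bound the gap of a separable problem by the nonconvexity of a few blocks. This bound cannot be reduced by further computation.

In this paper, we obtain polynomial time at high accuracy for a class in which the total number of constraints is unbounded and the relaxation may have a gap. Each block may have two complex or one real double-sided constraints, with arbitrary Hermitian matrices. The number of coupling constraints must be fixed, and a norm bound must be given. As in [11], the coupling constraints and the norm bound are met within $\epsilon$, at a cost polynomial in $\log(1/\epsilon)$. The number of individual constraints is best possible unless NP = RP. The degree of the polynomial grows quickly with the number of coupling constraints, so this is a complexity result, and we make no claim of practical speed.

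Section II formulates the problem, Section III develops the algorithm, and Section IV applies it to beamforming. Section V gives an exact formula for the first single-block case not covered by [1]. Section VI concludes, and the longer proofs are in the Appendix.

*Notation:* The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $\kappa=\dim_{\mathbb R}\mathbb F\in\{1,2\}$. Hermitian means symmetric if $\mathbb F=\mathbb R$. We write $A\bullet X=\mathrm{tr}(AX)$, $\mathrm{Id}$ for the identity, $\|\cdot\|$ for the Euclidean norm, and $v^\star$ for an optimal value. Two vectors are *within* $\eta$ if they differ by at most $\eta$ in every coordinate. Complex data are rational if their real and imaginary parts are. Running times count bit operations.

## II. Motivation and Problem Formulation

We study the following problem in the variables $x_p\in\mathbb F^{N_p}$, $p=1,\dots,P$:

$$
\begin{aligned}
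\text{minimize}\quad&\textstyle\sum_p x_p^HA_{0p}x_p&&&\text{(1a)}\\
\text{subject to}\quad&b_i\le\textstyle\sum_p x_p^HA_{ip}x_p\le c_i,&&i=1,\dots,I,&\text{(1b)}\\
&l_{jp}\le x_p^HD_{jp}x_p\le u_{jp},&&j=1,\dots,\kappa,\ \ \forall p,&\text{(1c)}\\
&\textstyle\sum_p\|x_p\|^2\le R.&&&\text{(1d)}
\end{aligned}
$$

All matrices are Hermitian and may be indefinite. The bounds in (1b) and (1c) may coincide or be infinite. Constraint (1d) does not change the optimal value if some optimal solution satisfies it. Apart from (1d), the main problem (26) of [1] is the case $P=1$, $I=3$, without (1c). The separable problem (28) of [1] is the case $I=3$ with one individual constraint $x_p^HD_{1p}x_p=0$, $D_{1p}\succeq0$.

As a motivating application, let $P$ antennas transmit with weights $w\in\mathbb C^P$ to $M$ served or protected receivers with channels $h_m$. Consider

$$
\begin{aligned}
\text{minimize}\quad&\theta_0\|w\|^2+\textstyle\sum_m\theta_m|h_m^Hw|^2\\
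\text{subject to}\quad&\alpha_m\le|h_m^Hw|^2\le\beta_m,\quad m=1,\dots,M,\\
&l_p\le|w_p|^2\le u_p<\infty,\quad p=1,\dots,P,
\end{aligned}\tag{2}
$$

with real weights $\theta_m$. This includes the multicast problem (14) of [1] for instantaneous channels, with an operating range added for each amplifier. The choice $l_p=u_p$ gives constant-modulus beamforming.

## III. Global Solution of Separable QCQP via Randomization

Our main result is the following.

**Theorem 3.1:** *Fix $I$. There is a randomized algorithm that, given rational data for (1) and $\epsilon=2^{-L}$ with $L$ a positive integer, runs in time polynomial in $L$ and the input length, and has these properties.*

1. *It either reports infeasibility or returns a point with algebraic entries that satisfies (1c) exactly and violates each of (1b) and (1d) by at most $\epsilon$.*
2. *If (1) is feasible, then with probability at least $1-\epsilon$ it returns such a point with objective value at most $v^\star+\epsilon$.*

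We use two known results. A *description* of a set, or of the graph of a function, is a first-order formula over the reals with densely encoded rational polynomials. Its number of variables, free or quantified, must be bounded in terms of the fixed parameters.

**Fact A [15]:** In a fixed number of variables, polynomial time suffices to eliminate quantifiers, to list the realizable sign conditions of a family of polynomials, and to approximate a described number to a given number of bits.

**Fact B [10, Theorem 1.2]:** Let $Q:\mathbb R^n\to\mathbb R^s$ have rational components of degree at most two, and let $G$ be a rational polynomial of degree $d$ in $s$ variables. For fixed $s$, one can decide whether $G(Q(z))=0$ has a real solution, and compute an algebraic one, in time polynomial in $n$, $d$, and the coefficient length.

Fact B also covers a fixed number of inequalities $G_j(Q(z))\ge0$. Append slack variables $s_j$ to $Q$ and take $G=\sum_j(G_j-s_j^2)^2$.

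### A. The Subproblem of a Single Block

Put $k=I+2$ and $A_{I+1,p}=\mathrm{Id}$, and define

$$q_p(x_p)=(x_p^HA_{ip}x_p)_{i=0}^{I+1}\in\mathbb R^k,\qquad q(x)=\sum_pq_p(x_p).$$

Let $S_p$ be the set of $x_p$ satisfying (1c) and $\|x_p\|^2\le R+1$, and let $W_p=q_p(S_p)$. These sets are compact, but in general not convex. Fact B detects an empty $S_p$, in which case (1) is infeasible, so we assume that none is empty. From the matrix entries, compute an integer $B\ge1$ of polynomial length with

$$\sum_p\max_{w\in W_p}\|w\|_1\le B.$$

**Lemma 3.2:** *For $a\in\mathbb R^k$, let $g_p(a)$ be the lexicographically smallest minimizer of $a^Tw$ over $\mathrm{conv}\,W_p$. Then $g_p(a)\in W_p$. For fixed $k$, a description of $g_p$ is computable in polynomial time.*

*Proof:* See Appendix A. ■

The lemma rests on tightness of the relaxation for $\kappa+1$ constraints, which is the range of [1].

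### B. All but a Few Blocks Solve Their Subproblems

For a target $y^\circ\in\mathbb R^k$ and vectors $\xi_p\in\mathbb R^k$, let

$$\Phi(x)=\tfrac12\|q(x)-y^\circ\|^2+\sum_p\xi_p^Tq_p(x_p).\tag{3}$$

**Proposition 3.3:** *Among the minimizers of $\Phi$ over $\prod_pS_p$, let $\hat x$ have the fewest nonzero blocks. Suppose that $\sum_p\|\hat x_p\|^2<R+1$, and put $\hat\lambda=q(\hat x)-y^\circ$. Then $q_p(\hat x_p)$ minimizes $(\hat\lambda+\xi_p)^Tw$ over $W_p$ for all but at most $k$ indices $p$.*

*Proof:* See Appendix B. ■

The counting resembles that of the Shapley–Folkman lemma. Here, however, it concerns a minimizer of the nonconvex problem, and the exceptional blocks also remain feasible.

### C. Breaking Ties by Randomization

The multiplier determines the contribution of a block only if its subproblem has no ties. We remove most ties by a variant of the isolation lemma [16]. A *$\delta$-minimizer* is a point whose value exceeds the minimum by at most $\delta$.

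**Lemma 3.4:** *Let $a\in\mathbb R^k$, $\gamma>0$, $0<\eta\le1$, and let $n$ be a positive integer. Put $\delta=\gamma\eta/(4n)$. Let $\xi$ be uniform on $\{0,\gamma/n,\dots,(n-1)\gamma/n\}^k$. With probability at least $1-5kB/(\eta n)$, any two $\delta$-minimizers of $(a+\xi)^Tw$ over $W_p$ are within $\eta$.*

*Proof:* See Appendix C. ■

### D. Polynomial Patches

The sum $\sum_pg_p(\lambda+\xi_p)$ has only $k$ variables, but its algebraic degree can be exponential in $P$. We therefore approximate all its terms simultaneously by polynomials before adding them.

**Lemma 3.5:** *Fix $k$. Let $f:[0,1]^k\to[-B,B]^m$ be given by a separate description of each component, and let $0<\zeta<1$ be rational. In time polynomial in the input length, including the bit lengths of $B$ and $\zeta$, one can compute a list of polynomial maps $\pi:[0,1]^k\to\mathbb R^m$ with rational coefficients such that:*

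1. *every value of every $\pi$ is within $\zeta$ of a value of $f$;*
2. *for all $u$ outside a set of measure at most $\zeta$, $f(u)$ is within $\zeta$ of a value of some $\pi$.*

*Proof:* See Appendix D. ■

We call these maps *patches*. The dimension $m$ is unrestricted, and $f$ may be discontinuous. Subdividing according to the signs of derivatives is an idea from the Yomdin–Gromov parametrization [17]. Parametrizations with polylogarithmically many charts appear in [18], [19]; we prove the algorithmic statement that we need. Approximation schemes for sums of algebraic functions, with cost polynomial in $1/\zeta$, are given in [20].

### E. The Randomized Algorithm

Set

$$\gamma=\frac{\epsilon^2}{64B},\qquad\eta=\frac{\epsilon}{12P},\qquad\ell_0=\Big\lceil\frac{8B}{\gamma\eta}\Big\rceil.$$

Let $n$ be the least power of two satisfying

$$n\ge\epsilon^{-1}\ell_0^k(5kBP/\eta)^{k+1},\tag{4}$$

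and put $\ell=n\ell_0$ and $\zeta=\min\{\eta,\ell^{-k}/2\}$. All these numbers have polynomial bit length. A *target set* is a subset of $\mathbb R^k$ defined by a fixed number of nonstrict, densely encoded rational polynomial inequalities.

---

**Algorithm 1** Randomized search for a point with $q(x)$ near a target set

**Input:** The blocks of (1), $\epsilon$, and a target set $\mathcal C$.

**Output:** A point $x\in\prod_pS_p$, or "none".

1. Draw $\xi_1,\dots,\xi_P$ independently as in Lemma 3.4.
2. Apply Lemma 3.5 to $f(u)=\big(g_p(2u-\mathbf 1+\xi_p)\big)_{p=1}^P$, obtaining patches $\pi=(\pi_1,\dots,\pi_P)$.
3. For every patch $\pi$ and every index set $T$ with $|T|\le2k$, use Fact B to look for $t\in[0,1]^k$, $y\in\mathcal C$, and $x_p\in S_p$ for $p\in T$, with
$$\Big\|\sum_{p\in T}q_p(x_p)+\sum_{p\notin T}\pi_p(t)-y\Big\|_\infty\le\frac\epsilon2.\tag{5}$$
Keep one solution, or output "none" if there is none.
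4. For each $p\notin T$, compute a rational $w_p$ within $\eta$ of $\pi_p(t)$. Use Fact B to find $x_p\in S_p$ with $q_p(x_p)$ within $2\eta$ of $w_p$. Output $x$.

---

**Proposition 3.6:** *For fixed $I$, Algorithm 1 runs in polynomial time, and any point it outputs has $q(x)$ within $3\epsilon/4$ of a point of $\mathcal C$. There is an event of probability at least $1-\epsilon$, not depending on $\mathcal C$, on which it outputs a point whenever some $x^\circ$ satisfying (1c) and (1d) has $q(x^\circ)\in\mathcal C$.*

*Proof:* See Appendix E. ■

*Proof of Theorem 3.1:* Perform steps 1 and 2 once, and consider the target sets

$$\mathcal C_v=\{y:\ y_0\le v,\ \ b_i\le y_i\le c_i\ (1\le i\le I),\ \ y_{I+1}\le R\}.$$

Success of step 3 is monotone in $v$. By bisection, find the least multiple $v$ of $\epsilon/4$ in $[-B,B]$ for which it succeeds, and perform step 4. If there is no such $v$, report infeasibility. Proposition 3.6 gives the first assertion. If (1) is feasible and the stated event occurs, then $v\le v^\star+\epsilon/4$. The objective value is then at most $v+3\epsilon/4\le v^\star+\epsilon$. ■

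### F. Sharpness

**Proposition 3.7:** *Unless NP = RP, Theorem 3.1 fails if each block may have $\kappa+1$ individual constraints, even for $I=1$ and $N_p=2$. Under the same assumption, it fails if $I$ is part of the input.*

*Proof:* Let the integers $a_1,\dots,a_P$ be an instance of the NP-complete partition problem. Take $x_p=(s_p,t_p)$ with $|s_p|^2=|t_p|^2=1$, and add $\Im(s_pt_p^*)=0$ if $\mathbb F=\mathbb C$. Then $s_pt_p^*$ ranges over $\{-1,1\}$. Take the zero objective, $R=2P$, and the coupling constraint $\sum_pa_p\Re(s_pt_p^*)=0$. This sum is an integer, so any point returned with $\epsilon=1/2$ gives a partition. For the second assertion, regard the individual constraints as coupling constraints. ■

## IV. Application to the Beamforming Problem (2)

**Corollary 4.1:** *Fix $M$, and let (2) be feasible with rational data. For $\epsilon=2^{-L}$, a randomized algorithm running in time polynomial in $L$ and the input length finds, with probability at least $1-\epsilon$, a vector of objective value at most $v^\star+\epsilon$. This vector meets all per-antenna constraints exactly and violates each receiver constraint by at most $\epsilon$.*

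*Proof:* Take $x_p=(s_p,t_p)\in\mathbb C^2$ with $l_p\le|s_p|^2\le u_p$ and $|t_p|^2=1$, and put $w_p=s_pt_p^*$. Then $\|w\|^2$, $\Re(h_m^Hw)$, and $\Im(h_m^Hw)$ are separable Hermitian forms in $x$. Use them as the coordinates $0,\dots,2M$ of $q$, and let $R=P+\sum_pu_p$.

The receiver constraints and a bound $v$ on the objective are polynomial inequalities of degree at most two in $q(x)$, so they define a target set. On $[-B-1,B+1]^k$, these polynomials have a common Lipschitz constant $\Lambda$ for the maximum norm. Take $\Lambda\ge1$ to be a power of two of polynomial bit length. Apply Proposition 3.6 with tolerance $\epsilon/\Lambda$, and bisect on $v$ with resolution $\epsilon/4$. ■

## V. An Exact Formula for Four Complex or Three Real Constraints

For one block, we can also go one constraint beyond [1] without any tolerance. Let $I=\kappa+2$, let $C\subseteq\mathbb R^I$ be the box of the double-sided constraints, and write $\mathcal A(X)=(A_i\bullet X)_{i=1}^I$ and $A(d)=\sum_id_iA_i$. Consider

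$$\text{minimize }\ x^HA_0x\quad\text{subject to }\ \mathcal A(xx^H)\in C.\tag{6}$$

We make two assumptions.

- (a) As in [1], the relaxation has a complementary optimal pair. That is, $X^\star\succeq0$, $Z=A_0+A(\lambda^\star)\succeq0$, $Z\bullet X^\star=0$, and $\mathcal A(X^\star)$ maximizes $\lambda^{\star T}y$ over $C$.
- (b) $A_0+A(\bar\lambda)\succ0$ for some $\bar\lambda\in\mathbb R^I$.

Change variables so that $A_0+A(\bar\lambda)=\mathrm{Id}$. Then $\omega=\bar\lambda-\lambda^\star$ satisfies $A(\omega)=\mathrm{Id}-Z$.

By rank reduction [4], we may assume that $\mathcal A$ is injective on the Hermitian matrices supported on $E=\mathrm{Range}(X^\star)$. If $\dim E\le1$, then $X^\star$ solves (6). Otherwise $\dim E=2$, and this restriction of $\mathcal A$ is bijective. Let $K$ be the image of the positive semidefinite matrices supported on $E$. With $\mu_2$ denoting the second smallest eigenvalue, define

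$$\psi(d)=\sup_{s\ge0}\mu_2\big(Z+sA(d)\big)\in[0,\infty].$$

**Proposition 5.1:** *Under (a) and (b), if $\dim E=2$, the optimal value of (6) is*

$$v^\star=\inf\Big\{\frac{\psi(d)}{1-\psi(d)}\,\omega^Ty-\lambda^{\star T}y\ :\ y\in C\cap K,\ d\ne0,\ d^Ty=0,\ \psi(d)<1\Big\},\tag{7}$$

*where $\inf\emptyset=+\infty$.*

*Proof:* See Appendix F. ■

The test in [7] decides whether there is a gap, while (7) gives its size. For equality constraints, $y$ is fixed and $d$ ranges over a circle (real case) or a two-dimensional sphere (complex case). The continuity argument in the proof is in the spirit of the topological approach of [21], [22], where emptiness of an intersection of quadrics is read from the inertia of their linear combinations.

## VI. Conclusion

Norm-bounded separable QCQPs with a fixed number of coupling constraints, and with two complex or one real double-sided constraints per block, can be solved globally to tolerance $\epsilon$ in randomized time polynomial in the input length and $\log(1/\epsilon)$. Tightness of the full SDP relaxation is not needed, and one more constraint per block leads to NP-hardness. Reducing the degree of the running time to a practical level remains open.

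## Appendix

### A. Proof of Lemma 3.2

We drop the index $p$. Infinite bounds in (1c) may be replaced by finite ones that are redundant for $\|x\|^2\le R+1$. Let $A(a)=\sum_{i=0}^{I+1}a_iA_i$, and minimize $A(a)\bullet X$ subject to

$$X\succeq0,\qquad l_j\le D_j\bullet X\le u_j,\qquad\mathrm{tr}\,X\le R+1.$$

Take an optimal $X$ of least rank. If its rank is at least two, the Hermitian matrices supported on its range form a space of dimension at least $\kappa+2$. Some nonzero $\Delta$ in that space has $\mathrm{tr}\,\Delta=0$ and $D_j\bullet\Delta=0$ for all $j$. Both signs of $\Delta$ are feasible directions, so $A(a)\bullet\Delta=0$. Moving along $\Delta$ until an eigenvalue vanishes lowers the rank, a contradiction. Hence the optimal value is $\min_{w\in W}a^Tw$.

The dual maximizes

$$\varphi(\nu)=-(R+1)\nu_0-\sum_j\max\{l_j\nu_j,u_j\nu_j\}$$

subject to

$$\nu_0\ge0,\qquad H=A(a)+\nu_0\mathrm{Id}+\sum_j\nu_jD_j\succeq0.\tag{8}$$

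It is strictly feasible, so the two values agree. Thus $w\in\mathrm{conv}\,W$ if and only if $a^Tw\ge\varphi(\nu)$ for all $(a,\nu)$ satisfying (8).

The condition $H\succeq0$ says that all coefficients of $\det(z\,\mathrm{Id}+H)$ in $z$ are nonnegative. These are polynomials in the fixed number of variables $(a,\nu)$, computable in polynomial time by interpolation. This gives a description of $\mathrm{conv}\,W$, and hence of $g$. Finally, $g(a)$ is an extreme point of $\mathrm{conv}\,W$, so it lies in $W$. ■

### B. Proof of Proposition 3.3

Regard $q_p$ as a linear function of $x_px_p^H$, and put $a_p=\hat\lambda+\xi_p$. If the values $q_p(\hat x_p)$ change by $e_p$, then $\Phi$ changes by exactly

$$\sum_pa_p^Te_p+\frac12\Big\|\sum_pe_p\Big\|^2.\tag{9}$$

Call $p$ *exceptional* if there is $x_p'\in S_p$ with

$$\rho_p:=a_p^Tq_p(X_p-X_p')>0,\qquad X_p=\hat x_p\hat x_p^H,\quad X_p'=x_p'x_p'^H.$$

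The vectors $\hat x_p$ and $x_p'$ are then linearly independent. Otherwise the segment from $X_p$ to $X_p'$ would consist of feasible matrices of rank at most one, and $\Phi$ would initially decrease along it.

*A feasible curve in each exceptional block.* The matrices

$$\Delta=\alpha X_p+\beta x_p'\hat x_p^H+\beta^*\hat x_px_p'^H,\qquad\alpha\in\mathbb R,\ \beta\in\mathbb F,$$

form a real space of dimension $\kappa+1$. Choose a nonzero $\Delta_p$ among them with $D_{jp}\bullet\Delta_p=0$ for $j=1,\dots,\kappa$. For small $\sigma$ of either sign, put

$$X_p(\sigma)=X_p+\sigma\Delta_p+\tau_p(\sigma)(X_p'-X_p),$$

where $\tau_p$ is defined as follows.

- If $\beta=0$, call $p$ *radial*, normalize $\Delta_p=X_p$, and set $\tau_p=0$.
- If $\beta\ne0$, normalize $|\beta|=1$. Relative to the vectors $\hat x_p,x_p'$, the coefficient matrix of $X_p(\sigma)$ is
$$\begin{bmatrix}1+\sigma\alpha-\tau_p&\sigma\beta^*\\ \sigma\beta&\tau_p\end{bmatrix}.$$
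Let $\tau_p(\sigma)=\sigma^2+O(\sigma^3)$ be the small root of $\tau(1+\sigma\alpha-\tau)=\sigma^2$.

In both cases $X_p(\sigma)$ is positive semidefinite of rank one, and $0\le\tau_p\le1$. Its individual constraint values are convex combinations of those of $X_p$ and $X_p'$, and its trace is below $R+1$. Hence it comes from a point of $S_p$. Moving this block alone in both directions shows, by (9), that

$$a_p^Tq_p(\Delta_p)=0.\tag{10}$$

*Counting.* Suppose that more than $k$ blocks are exceptional. Then $\sum_pz_pq_p(\Delta_p)=0$ for real numbers $z_p$, not all zero, indexed by these blocks. Replace each such $X_p$ by $X_p(z_p\sigma)$. Then $\sum_pe_p=O(\sigma^2)$. By (9) and (10), $\Phi$ changes by

$$-\sigma^2\sum_{p\text{ not radial}}z_p^2\rho_p+O(\sigma^3).$$

Minimality forces $z_p=0$ for every nonradial block.

Thus the move only replaces radial blocks by $(1+z_p\sigma)X_p$. As long as these factors are nonnegative, it preserves (1c) and $q(x)$, and hence the total squared norm. By (9) and (10), it also preserves $\Phi$. For a suitable sign of $\sigma$, increase $|\sigma|$ until a factor vanishes. This gives a minimizer with fewer nonzero blocks, a contradiction. ■

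### C. Proof of Lemma 3.4

Fix a coordinate $j$ and all entries of $\xi$ except $t=\xi_j$. Let $w,w'$ be $\delta$-minimizers for grid values $t<t'$, respectively. Adding their two near-optimality inequalities gives $(t'-t)(w_j'-w_j)\le2\delta$. Hence $w_j'\le w_j+\eta/2$.

Let $m(t)$ be the largest $j$th coordinate of a $\delta$-minimizer. Call $t$ bad if two $\delta$-minimizers differ by more than $\eta$ in that coordinate. If $t$ is bad, then $m(t')<m(t)-\eta/2$ for every grid value $t'>t$. Since $|m|\le B$, there are at most $4B/\eta+1\le5B/\eta$ bad values. Divide by $n$ and sum over $j$. ■

### D. Proof of Lemma 3.5

We use induction on $k$. For $k=0$, approximate each component by Fact A. For $k\ge1$, write $u=(u',s)$, and let $r\ge2$ be the least integer with $B2^{-r}\le\zeta/2$.

*Step 1: Derivatives.* Eliminate quantifiers in the description of a component $f_i$. Let $F(u,z)$ be the squarefree part of the product of the nonzero polynomials that occur. The graph has empty interior, so $F(u,f_i(u))=0$ for all $u$. The resultant of $F$ and $F_z$ in $z$ is nonzero, so $F_z(u,f_i(u))\ne0$ almost everywhere. Define $G_1=-F_s$ and

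$$G_{j+1}=F_z\,(F_z\,\partial_sG_j-F_s\,\partial_zG_j)-(2j-1)\,G_j\,(F_zF_{zs}-F_sF_{zz}).$$

The polynomials $G_1,\dots,G_{r+1}$ have polynomial degree and bit length. On any interval where $f_i(u',\cdot)$ is continuous and $F_z\ne0$ along its graph, the implicit function theorem shows that it is smooth, with

$$\partial_s^jf_i=G_j/F_z^{2j-1}.\tag{11}$$

*Step 2: Cells.* Let $U$ be the set of $u\in(0,1)^k$ at which, for every $i$, $f_i(u',\cdot)$ is continuous and the corresponding $F_z$ is nonzero. A univariate semialgebraic function has finitely many discontinuities, so $U$ has measure one.

Apply Fact A to each component separately. This gives a family of polynomials in $u$ whose signs determine membership in $U$ and the sign of every $G_{r+1}(u,f_i(u))$. Close this family under $\partial_s$. List the polynomially many realizable sign conditions whose sets lie in $U$, and call those sets *cells*.

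Thom's lemma [15] states that a sign condition on a finite univariate family closed under differentiation defines the empty set, a point, or an open interval. It applies to the fiber of each cell over each $u'$.

*Step 3: Interpolation.* Suppose that a fiber is an interval $(\alpha,\beta)$, and let $\phi=f_i(u',\cdot)$. By (11), $\phi^{(r+1)}$ has constant sign there, so $\phi^{(r)}$ is monotone.

Let $s$ have distance $D$ from $\{\alpha,\beta\}$. On one side of $s$, we have $|\phi^{(r)}|\ge|\phi^{(r)}(s)|$. An $r$th finite difference on that side, with step $h<D/r$, equals $h^r\phi^{(r)}$ at an intermediate point. Its modulus is at most $2^rB$. Letting $h\to D/r$ and using $r!\ge(r/e)^r$ gives

$$|\phi^{(r)}(s)|/r!\le B(2e/D)^r.\tag{12}$$

Cover $[\zeta/4,1-\zeta/4]$ by $O(\log(2/\zeta))$ intervals $J$, each of length at most one twelfth of its distance from $\{0,1\}$. To do so, split the intervals $[2^{-j-1},2^{-j}]$, $j\ge1$, and their mirror images into twelve equal parts. Let $s_J(t)$, $0\le t\le1$, parametrize $\alpha+(\beta-\alpha)J$ affinely.

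Let $L_1,\dots,L_r$ be the Lagrange polynomials for the nodes $t_j=(j-1)/(r-1)$. They satisfy $\sum_j|L_j|\le r^r$ on $[0,1]$. The interpolation remainder formula and (12) give

$$\Big\|f(u',s_J(t))-\sum_jL_j(t)f(u',s_J(t_j))\Big\|_\infty\le B(2e/12)^r\le\zeta/2.\tag{13}$$

*Step 4: Induction.* For each cell $c$, interval $J$, and node $j$, define $\tilde f_{cJj}(u')=f(u',s_J(t_j))$ if the fiber of $c$ over $u'$ is an open interval. Otherwise set $\tilde f_{cJj}(u')=f(u',0)$. The endpoints $\alpha,\beta$ are the infimum and supremum of the fiber. Each scalar component of $\tilde f$ therefore has a description of polynomial length, and there are polynomially many components.

Apply the induction hypothesis to $\tilde f$ with tolerance $\tilde\zeta=\zeta/(2r^r)$. For each resulting patch $\tilde\pi$ and each pair $(c,J)$, output

$$\pi(t',t)=\sum_jL_j(t)\,\tilde\pi_{cJj}(t').$$

Suppose that $\tilde\pi(t')$ is within $\tilde\zeta$ of $\tilde f(u')$. If the fiber of $c$ over $u'$ is an open interval, then (13) shows that $\pi(t',t)$ is within $\zeta$ of $f(u',s_J(t))$. Otherwise it is within $\zeta/2$ of $f(u',0)$, because $\sum_jL_j=1$. This proves the first assertion.

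The same estimate covers every $(u',s)\in U$ except in three situations: $u'$ is exceptional for $\tilde f$; $s$ is a one-point fiber; or $s$ lies in the first or last fraction $\zeta/4$ of its fiber. These points have total measure at most $\tilde\zeta+\zeta/2\le\zeta$, which proves the second assertion.

There are $k$ induction steps, each of polynomial cost, so the total time is polynomial. ■

### E. Proof of Proposition 3.6

*Running time.* Step 2 is polynomial by Lemmas 3.2 and 3.5. Step 3 examines polynomially many pairs $(\pi,T)$. Each system has a fixed number of inequalities of polynomial degree. They involve only $t$, $y$, and a fixed number of quadratic forms in $(x_p)_{p\in T}$, so Fact B applies. It also applies to each system in step 4.

*Accuracy.* By Lemmas 3.2 and 3.5, $\pi_p(t)$ is within $\eta$ of a point of $W_p$. Hence step 4 always succeeds, and gives $q_p(x_p)$ within $3\eta$ of $\pi_p(t)$. By (5), $q(x)$ is within $\epsilon/2+3P\eta=3\epsilon/4$ of $y\in\mathcal C$.

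*The event.* For the analysis only, divide $[-1,1]^k$ into $\ell^k$ equal cubes. Call block $p$ *tied* at a cube with center $\lambda^0$ if two $\delta$-minimizers of $(\lambda^0+\xi_p)^Tw$ over $W_p$ are not within $\eta$. By Lemma 3.4, independence, and (4), the probability that some cube has at least $k+1$ tied blocks is at most

$$\ell^k\Big(\frac{5kBP}{\eta n}\Big)^{k+1}\le\epsilon.$$

Assume from now on that no cube has that many.

*Success.* Put $y^\circ=q(x^\circ)$ in (3), and let $\hat x$ be a minimizer with the fewest nonzero blocks. The inequality $\Phi(\hat x)\le\Phi(x^\circ)$ gives $\frac12\|\hat\lambda\|^2\le2\gamma B$, that is,

$$\|\hat\lambda\|=\|q(\hat x)-y^\circ\|\le\epsilon/4.$$

In particular $\sum_p\|\hat x_p\|^2<R+1$, so Proposition 3.3 applies. Take a cube containing $\hat\lambda$, with center $\lambda^0$. Let $T$ consist of the exceptional blocks of that proposition and the blocks tied at this cube. Then $|T|\le2k$.

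In the coordinates $u=(\lambda+\mathbf 1)/2$, the cube has measure $\ell^{-k}>\zeta$. By Lemma 3.5, there are $\lambda$ in the cube, a patch $\pi$, and a parameter $t$ such that $\pi_p(t)$ is within $\eta$ of $g_p(\lambda+\xi_p)$ for all $p$.

For any $\lambda'$ in the cube, a minimizer for $\lambda'+\xi_p$ is a $(2B/\ell)$-minimizer for $\lambda^0+\xi_p$, and $2B/\ell\le\delta$. For $p\notin T$, this applies to both $q_p(\hat x_p)$ and $g_p(\lambda+\xi_p)$. Since $p$ is not tied, these two points are within $\eta$. Therefore

$$\Big\|\sum_{p\in T}q_p(\hat x_p)+\sum_{p\notin T}\pi_p(t)-y^\circ\Big\|_\infty\le\frac\epsilon4+2P\eta\le\frac\epsilon2,$$

and step 3 succeeds. ■

### F. Proof of Proposition 5.1

If $X$ is supported on $E$, then $\omega^T\mathcal A(X)=\mathrm{tr}\,X$. Thus $\omega^Ty>0$ on $K\setminus\{0\}$. For $y\in\mathrm{int}\,K$, define

$$h(y)=\inf\{x^HZx:\ \|x\|=1,\ \mathcal A(xx^H)\in\mathbb Ry\}.$$

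A *plane* means a two-dimensional $\mathbb F$-subspace.

*Step 1: If $h(y)<\infty$, some nonzero $d\perp y$ has $\psi(d)\le h(y)$.* Let $x$ attain $h(y)$, and choose a unit vector $e\in E$ orthogonal to $x$. The equation $e^HA(d)x=0$ imposes $\kappa$ real conditions on $y^\perp$, which has dimension $\kappa+1$. Choose a nonzero solution $d$, with its sign such that $e^HA(d)e\le0$. On the span of $x$ and $e$, the form $Z+sA(d)$ has matrix $\mathrm{diag}(h(y),\,s\,e^HA(d)e)$. The Courant–Fischer theorem gives the claim.

*Step 2: Every nonzero $d\perp y$ has $\psi(d)\ge h(y)$.* Suppose that $\rho=\psi(d)<h(y)$. Consider the $I$ real linear equations

$$\mathrm{tr}\,X=1,\qquad\mathcal A(X)\in\mathbb Ry.\tag{14}$$

Let $\mathcal F$ be the compact set of $X\succeq0$ of rank at most two that satisfy (14) and $Z\bullet X\le\rho$. Since $\rho<h(y)$, it has no element of rank one.

Call a plane $V$ *regular* if (14) has exactly one Hermitian solution supported on $V$, and this solution is positive definite on $V$. The system is square, so regularity is an open condition. The plane $E$ is regular.

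The range of every $X\in\mathcal F$ is also regular. Otherwise there is a nonzero traceless $\Delta$ supported on it with $\mathcal A(\Delta)\in\mathbb Ry$ and, after a change of sign, $Z\bullet\Delta\le0$. Moving along $\Delta$ would produce an element of $\mathcal F$ of rank one.

Now define the closed set

$$\Gamma=\{(s,V):\ s\ge0,\ V\text{ a plane},\ (Z-\rho\,\mathrm{Id}+sA(d))|_V\preceq0\}.$$

Its fiber over each $s$ is nonempty, by the definition of $\rho$. To see that the fiber is connected, let $\Pi$ be the spectral projector onto the nonpositive eigenspaces of $Z-\rho\,\mathrm{Id}+sA(d)$. It is injective on every plane of the fiber. As $t$ decreases from 1 to 0, the maps $\Pi+t(\mathrm{Id}-\Pi)$ move that plane, within the fiber, into the connected Grassmannian of planes in $\mathrm{Range}(\Pi)$. The projection $\Gamma\to[0,\infty)$ is thus a closed surjection with connected fibers, so $\Gamma$ is connected.

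If $(s,V)\in\Gamma$ and $V$ is regular, its solution $X$ has $A(d)\bullet X=0$, and hence lies in $\mathcal F$. By compactness of $\mathcal F$, regularity is therefore also a closed condition on $\Gamma$. It holds at $(0,E)$, so it holds throughout $\Gamma$.

Let $s\to\infty$ along a sequence for which the planes and their solutions converge, to $V$ and $X\in\mathcal F$. Then $X$ is positive definite on $V$, the plane $V$ is regular, $A(d)|_V\preceq0$, and $A(d)\bullet X=0$. It follows that $A(d)|_V=0$. This makes (14) singular on $V$, a contradiction.

*Step 3: The formula.* If $\mathcal A(xx^H)=y$ and $\omega^Ty>0$, then $\rho=x^HZx/\|x\|^2$ satisfies $\omega^Ty=(1-\rho)\|x\|^2$. Hence $\rho<1$ and

$$x^HA_0x=\frac{\rho}{1-\rho}\,\omega^Ty-\lambda^{\star T}y.\tag{15}$$

Let $(y,d)$ be admissible in (7). If $y\in\partial K$, some $x\in E$ has $\mathcal A(xx^H)=y$ and objective value $-\lambda^{\star T}y$. If $y\in\mathrm{int}\,K$, Step 2 gives a unit vector $x$ with $\mathcal A(xx^H)=\alpha y$ and $x^HZx\le\psi(d)<1$. Then $\alpha\,\omega^Ty=1-x^HZx>0$, so $x/\sqrt\alpha$ is feasible and (15) applies. In both cases $v^\star$ is at most the expression in (7).

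Conversely, let $x$ be feasible and put $y=\mathcal A(xx^H)$. If $y\in\mathrm{int}\,K$, Step 1 and (15) give an admissible pair whose value is at most $x^HA_0x$.

Otherwise the segment from $\mathcal A(X^\star)\in\mathrm{int}\,K$ to $y$ meets $\partial K$ at some $y'\in C$. By (a),

$$-\lambda^{\star T}y'\le-\lambda^{\star T}y\le x^HA_0x.$$

Let $d$ be a nonzero outward normal to $K$ at $y'$. Then $d^Ty'=0$ and $A(d)|_E\preceq0$, so $\psi(d)=0$. The pair $(y',d)$ is admissible and has value at most $x^HA_0x$. ■
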